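# Stability without a constraint qualification in chance constrained multiobjective programming: the attainable convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiobjective programming problem with finitely many chance constraints on a compact convex set is approximated by means of the empirical distribution of an i.i.d. sample. Vogel (1992) obtained convergence rates under the condition that every feasible point is a limit of strictly feasible points. We determine which rates remain possible for the constraint sets when this condition fails. We assume that the probability functions are continuous and that the admitted risks add up to less than one. For constraint functions which are lower semicontinuous in the decision variable, exactly the rates $e^{-o(n)}$ are possible. If these functions are also quasiconvex, exactly the rates $n^{-o(1)}$ are possible. For a single quasiconvex constraint there is no convergence in probability at all. For quasiconvex constraints we also derive necessary and sufficient conditions for the lower semiconvergence of the efficiency sets and the solution sets, provided that the objective function is one-to-one on the solution set and is estimated uniformly with the rate in question.

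*Key words:* multiobjective programming, chance constraints, constraint qualification, large deviations, lower bounds.

## 1. Introduction

Consider a decision maker who wants to find the efficient points of

$$(\mathrm P)\qquad \min_{x\in\Gamma} f(x),\qquad \Gamma=\{x\in Q:\ P(\gamma_k(x,Z)\le 0)\ge\alpha_k,\ k=1,\dots,q\},$$

where $f$ is vector-valued. Only a sample of size $n$ from the distribution of $Z$ is available. Replacing probabilities by relative frequencies and $f$ by an estimate yields a surrogate problem $(\mathrm P_n)$ with constraint set $\Gamma_n$.

Vogel [16] showed how convergence rates for the estimates carry over to the constraint sets, the efficiency sets and the solution sets. Her treatment of the constraint set rests on a condition from parametric programming [2], denoted by (VΓ): every feasible point is a limit of strictly feasible points. We ask how much of the conclusion can survive without it.

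Later work supplies quantitative stability under regularity assumptions [8], sample size bounds with modified levels or discarded observations [5, 12], and confidence sets for multiobjective problems [17]. The consistency theorem in [14] assumes a version of (VΓ) at one solution. The usual justification is that a single feasible point may be lost under an arbitrarily small perturbation. This shows that some perturbation is harmful, but not that the empirical distribution is. Indeed, our examples have a single feasible point and no strictly feasible one, and yet $\Gamma_n$ converges.

Assume that $Q$ is compact and convex, that the probability functions are continuous, and that $\sum_k(1-\alpha_k)<1$. We prove that a convergence rate $(\zeta_n)$ is attained by some problem violating (VΓ)

(i) if and only if $\ln(1/\zeta_n)=o(n)$, when the $\gamma_k(\cdot,z)$ are lower semicontinuous;

(ii) if and only if $\ln(1/\zeta_n)=o(\ln n)$, when they are also quasiconvex;

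(iii) never, when they are also quasiconvex and $q=1$.

The distribution is otherwise arbitrary. Thus, for quasiconvex constraints, any one of the polynomial rates considered in [16] already forces (VΓ), and with it exponential convergence. By (i), this is false without quasiconvexity.

For a real quantile, (iii) is the familiar divergence of sample quantiles, see [9]. If the events $\{z:\gamma_1(x,z)\le0\}$ form a Donsker class, (iii) can be obtained by the delta method, as in [15]. Convexity in $x$ does not provide this property. The recent limit theorem of Molchanov and Nagy for translates of a convex body, for example, has to assume it [13, Theorem 7.3 and Remark 7.4]. Our proof dispenses with it and gives the limit distribution of the maximal empirical probability as a by-product. We know of no earlier counterpart of (ii) or of the examples.

Several tools are borrowed. The change of measure goes back to Bahadur [1]. The reduction to $p$ constraints by Helly's theorem comes from the scenario approach [4, 5]. Lemma 2 combines the sampling lemma of [6] with a packing argument in the manner of Haussler [7], and Lemma 3 uses Dudley's chaining.

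Section 2 introduces the model. Section 3 contains the lower bounds for the constraint set, and Section 4 transfers them to the efficiency set and the solution set. The matching examples are constructed in Section 5.

## 2. Preliminaries

Let $Q\subset\mathbb R^p$ be nonempty, compact and convex. Let $Z,Z_1,Z_2,\dots$ be i.i.d. random variables on a complete probability space, with values in a Polish space. Their distribution is $\mu$, and $\mu_n$ is the empirical distribution of the first $n$ observations.

The real functions $\gamma_k$ are Borel, and l.s.c. in $x$. A joint chance constraint is included by taking the maximum of its components. We put

$$C_k(z)=\{x\in Q:\gamma_k(x,z)\le0\},\qquad A_k(x)=\{z:x\in C_k(z)\},$$
$$u_k(x)=\mu(A_k(x)),\qquad u_{k,n}(x)=\mu_n(A_k(x)).$$

For levels $\alpha_k\in(0,1)$, let $\Gamma$, $\Gamma_n$ and $\Gamma^0$ be the sets of $x\in Q$ where, for all $k$, we have $u_k(x)\ge\alpha_k$, $u_{k,n}(x)\ge\alpha_k$ and $u_k(x)>\alpha_k$, respectively. We assume $\Gamma\ne\emptyset$. If $q=1$, the index $k$ is omitted.

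A Borel set with compact sections defines a Borel map into the space of compact sets [11, Theorem 28.8]. This gives the measurability of the events and least norm points used in Section 3.

We shall refer to the following conditions:

(VΓ) $\Gamma\subset\operatorname{cl}\Gamma^0$;

(VU) the functions $u_k$ are continuous;

(Vα) $\sum_{k=1}^q(1-\alpha_k)<1$;

(VK) all sets $C_k(z)$ are convex.

Condition (Vα) is automatic for $q=1$, and (VK) holds if the $\gamma_k(\cdot,z)$ are quasiconvex.

Let $U_\varepsilon M$ denote the open $\varepsilon$-neighbourhood of $M$, and let $B_\varepsilon(x)=\{x'\in Q:|x'-x|\le\varepsilon\}$. A *rate* is a sequence $(\zeta_n)$ in $(0,1]$. It is *subexponential* if $\ln(1/\zeta_n)=o(n)$ and *subpolynomial* if $\ln(1/\zeta_n)=o(\ln n)$.

**Definition** (cf. [16, Definition 1]). Random sets $G_n$ are *lower semiconvergent* to a bounded set $G$ with rate $(\zeta_n)$ if $P(G\not\subset U_\varepsilon G_n)=o(\zeta_n)$ for every $\varepsilon>0$. They are *upper semiconvergent* if the same holds with $G$ and $G_n$ interchanged, and *convergent* if both properties hold.

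The rate $\zeta_n\equiv1$ gives ordinary convergence in probability. We say *exponentially fast* if the probabilities are $O(e^{-cn})$, where $c>0$ may depend on $\varepsilon$.

Since the sets $C_k(z)$ are closed,

$$\mu\{z:C_k(z)\cap B_\varepsilon(x)\neq\emptyset\}\downarrow u_k(x)\qquad(\varepsilon\downarrow0).\tag{1}$$

Hence $u_k$ is u.s.c. We use the pseudometric

$$\rho_k(x,x')=\mu(A_k(x)\triangle A_k(x'))=2\mu(A_k(x')\setminus A_k(x))+u_k(x)-u_k(x').\tag{2}$$

By (1), $\rho_k(x,x')\to0$ whenever $x'\to x$ and $u_k(x')\to u_k(x)$.

The next statement is the known positive result, in exponential form.

**Proposition 1.** *If $K\subset Q$ is compact and disjoint from $\Gamma$, then $P(\Gamma_n\cap K\ne\emptyset)$ is exponentially small. So is $P(x\notin\Gamma_n)$ for $x\in\Gamma^0$. Hence $(\Gamma_n)$ is always upper semiconvergent exponentially fast, and under* (VΓ) *it converges exponentially fast.*

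**Proof.** By (1), each point of $K$ has a neighbourhood which, for some $k$, meets $C_k(Z)$ with probability less than $\alpha_k$. Apply Hoeffding's inequality to a finite subcover. The second assertion is Hoeffding's inequality again. For the last one, cover $\Gamma$ by finitely many $\varepsilon$-balls with centres in $\Gamma^0$. □

Two standard inequalities will be needed. Let $\mu'$ have density $g$ with respect to $\mu$, and let $P'$ refer to sampling from $\mu'$. For an event $H$ depending on $N$ observations, the Cauchy–Schwarz inequality gives

$$P'(H)^2\le P(H)\exp\Big(N\int(g-1)^2\,d\mu\Big).\tag{3}$$

If $|h|\le1$, $\int h^2d\mu\le\sigma^2$, $N\le n$ and $L>0$, Bernstein's inequality [3, Theorem 2.10] gives

$$P\Big(\frac1n\sum_{i=1}^N\big(h(Z_i)-\textstyle\int h\,d\mu\big)>\sigma\sqrt{2L/n}+L/n\Big)\le e^{-L}.\tag{4}$$

## 3. Stability of the constraint set

**Theorem 1.** *Let* (VU) *and* (Vα) *be satisfied, let $x_0\in\Gamma\setminus\operatorname{cl}\Gamma^0$, and put*

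$$\pi_n(\varepsilon)=P(\Gamma_n\cap B_\varepsilon(x_0)=\emptyset).$$

(i) *For all sufficiently small $\varepsilon$, $\ \ln(1/\pi_n(\varepsilon))=o(n)$.*

(ii) *Under* (VK), $\displaystyle\ \lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac{\ln(1/\pi_n(\varepsilon))}{\ln n}=0$.

(iii) *Under* (VK) *with $q=1$, and even without* (VU),

$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\pi_n(\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\pi_n(\varepsilon)=\tfrac12 .$$

Since $\pi_n(\varepsilon)\le P(\Gamma\not\subset U_\varepsilon\Gamma_n)$, Theorem 1 and Proposition 1 have the following consequence.

**Corollary.** *Let* (VU) *and* (Vα) *be satisfied. Then* (VΓ) *holds if and only if $(\Gamma_n)$ converges exponentially fast. Under* (VK), *this is already implied by lower semiconvergence with one rate which is not subpolynomial. Under* (VK) *with $q=1$, it is implied by lower semiconvergence in probability.*

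Three lemmas precede the proof of Theorem 1. In all of them (VK) is assumed, (VU) is not needed, and $B\subset Q$ is a fixed nonempty compact convex set.

Intersect $B$ with at most $p$ of the sets $C_k(Z_i)$, $i\le n$, $k\le q$. Let $\mathcal B_n$ consist of the points of least Euclidean norm of all nonempty intersections of this kind. There are at most $(qn+1)^p$ choices. For $x\in B$, let $b_n(x)$ be the least norm point of the intersection of $B$ with all those $C_k(Z_i)$ which contain $x$. Put $L_n=(p+1)\ln(qn+1)$.

**Lemma 1.** (i) *At most $p$ of the sets containing $x$ suffice to determine $b_n(x)$. In particular, $b_n(x)\in\mathcal B_n$. Moreover, $u_{k,n}(b_n(x))\ge u_{k,n}(x)$ for all $k$.*

(ii) *Let $h(x,z)$ be Borel, with $|h|\le1$ and $\int h(x,\cdot)^2d\mu\le\sigma^2$ for all $x\in B$. With probability at least $1-1/(qn+1)$,*

$$\int h(x,\cdot)\,d(\mu_n-\mu)\le\sigma\sqrt{2L_n/n}+(L_n+2p)/n\qquad\text{for all }x\in\mathcal B_n.$$

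**Proof.** (i) The sets containing $x$, together with the convex set $\{y\in B:|y|<|b_n(x)|\}$, have empty intersection. By Helly's theorem, so do at most $p+1$ of them. The last set must be among these, because the others contain $x$. The remaining at most $p$ sets yield the same least norm point. The final assertion holds because $b_n(x)$ lies in every set which contains $x$.

(ii) Fix one choice of at most $p$ sets and condition on the observations involved. These contribute at most $2p/n$. Apply (4) with $L=L_n$ to the other observations, and sum over all choices. □

For $q=1$ let $a=\max_Bu$ and $M=\{x\in B:u(x)=a\}$. The set $B$ need not be totally bounded for $\rho$. The next lemma shows that, at each scale, the nearly maximizing points admit a packing bound which depends only on $p$.

**Lemma 2.** *Let $q=1$ and $\theta\in(0,1]$. Suppose that $u\ge a-\theta/4$ on $T\subset B$ and that distinct points of $T$ have $\rho$-distance greater than $\theta$. Then $|T|\le2(18p/\theta)^p$.*

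**Proof.** We may assume that $T$ is finite. Let $N=\lceil16p/\theta\rceil$ and $x\in T$.

By Lemma 1(i), at most $p$ among $N+1$ observations have the property that deleting them changes $b_{N+1}(x)$. The last observation has this property if $Z_{N+1}\in A(x)\setminus A(b_N(x))$. By symmetry,

$$\mathbb E\,\mu\big(A(x)\setminus A(b_N(x))\big)\le\frac p{N+1}\le\frac\theta{16}.$$

Call $x$ good if the measure inside the expectation is at most $\theta/8$. Each $x$ is good with probability at least $1/2$. For good $x$, (2) gives

$$\rho(x,b_N(x))\le\theta/4+u(b_N(x))-u(x)\le\theta/2 .$$

Thus $b_N$ is one-to-one on the good points of $T$. Their number is therefore at most $(N+1)^p\le(18p/\theta)^p$, while its expectation is at least $|T|/2$. □

**Lemma 3.** *Let $q=1$. There are numbers $w_l\to0$, depending only on $p$, with the following property. If $l\ge1$, $T\subset M$ is finite, and every point of $M$ is within $\rho$-distance $2^{-l-1}$ of $T$, then*

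$$\limsup_{n\to\infty}P\big(\max_Bu_n>\max_Tu_n+w_l/\sqrt n\big)\le e^{-l}.$$

**Proof.** Put $\nu_n=\mu_n-\mu$ and $M_n=\{x\in B:u(x)\ge a-n^{-1/3}\}$. By Lemma 1(i), $u_n$ attains its maximum over $B$ at some $\hat x\in\mathcal B_n$. For a fixed $y\in T$ we have $u_n(\hat x)\ge u_n(y)=a+O_P(n^{-1/2})$. Lemma 1(ii) with $h(x,\cdot)=1_{A(x)}$ therefore shows that $P(\hat x\in M_n)\to1$.

If $x_n\in M_n$ converge to $x$ along a subsequence, then $x\in M$ and $\rho(x_n,x)\to0$ along it, by (1) and (2). Hence, for large $n$, every point of $M_n$ is within $\rho$-distance $2^{-l}$ of $T$.

Let $J$ be the largest integer with $2^{-J}\ge4n^{-1/3}$. Put $T_l=T$. For $l<j\le J$, choose a maximal subset $T_j\subset M_n$ with mutual distances greater than $2^{-j}$. By Lemma 2, $\ln|T_j|+j\le Kj$ with a constant $K=K(p)$.

Assign to each $y\in T_j$ a point $y'\in T_{j-1}$ with $\rho(y,y')\le2^{1-j}$. By (4) with $L=Kj$, outside an event of probability $\sum_{j>l}e^{-j}\le e^{-l}$, all these pairs satisfy

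$$\nu_n(A(y))-\nu_n(A(y'))\le2\sqrt{Kj2^{-j}/n}+Kj/n.\tag{5}$$

For $x\in M_n$, let $\tau(x)$ be the first point of $T_J$ within distance $2^{-J}$ of $x$. Apply Lemma 1(ii) to $h(x,\cdot)=1_{A(x)}-1_{A(\tau(x))}$ for $x\in M_n$, and $h(x,\cdot)=0$ otherwise. Here $\sigma^2=2^{-J}<8n^{-1/3}$. With probability tending to one, we obtain

$$\nu_n(A(\hat x))-\nu_n(A(\tau(\hat x)))\le o(n^{-1/2}).$$

Now follow the chain from $\tau(\hat x)$ to a point $y\in T$ and add the inequalities (5). Since $J^2/n=o(n^{-1/2})$, we get for large $n$

$$\nu_n(A(\hat x))\le\nu_n(A(y))+w_l/\sqrt n,\qquad w_l=3\sqrt K\sum_{j>l}\sqrt{j2^{-j}}.$$

Finally $u(\hat x)\le a=u(y)$, so $u_n(\hat x)\le u_n(y)+w_l/\sqrt n$. □

**Proof of Theorem 1.** Let $B=B_\varepsilon(x_0)$, with $\varepsilon$ so small that $B\cap\Gamma^0=\emptyset$.

We first construct the change of measure for (i) and (ii). Put

$$I=\{k:u_k(x_0)=\alpha_k\},\qquad D=\bigcap_kA_k(x_0),\qquad d=\mu(D),\qquad c=\frac d2\min_k(1-\alpha_k).$$

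By (Vα), $d>0$. By (VU) and (2),

$$\eta=\eta(\varepsilon):=\varepsilon+\sup_{x\in B}\max_k\rho_k(x,x_0)\to0\qquad(\varepsilon\downarrow0).$$

Reduce $\varepsilon$ until $\eta\le c$ and $u_k>\alpha_k$ on $B$ for all $k\notin I$.

For $t\in(0,1)$, let $\mu^t$ have density $1-t(1_D-d)$ with respect to $\mu$, and let $P^t$ refer to sampling from $\mu^t$. For $k\in I$ and $x\in B$,

$$\int_{A_k(x)}(1_D-d)\,d\mu\ge d(1-\alpha_k)-\eta\ge c.$$

Every $x\in B$ satisfies $u_k(x)\le\alpha_k$ for some $k\in I$. Consequently,

$$\text{for every }x\in B\text{ there is a }k\text{ with }\mu^t(A_k(x))\le\alpha_k-ct.\tag{6}$$

Moreover, (3) yields

$$\pi_n(\varepsilon)\ge P^t(\Gamma_n\cap B=\emptyset)^2\,e^{-nt^2/4}.\tag{7}$$

(i) Fix $t$. By (6), the first assertion of Proposition 1 applies to $\mu^t$ and $K=B$. So the probability on the right of (7) tends to one, and $\limsup n^{-1}\ln(1/\pi_n(\varepsilon))\le t^2/4$. Let $t\downarrow0$.

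(ii) Take $t=t_n=(4/c)\sqrt{\eta L_n/n}$. The density of $\mu^t$ is at most 2. Hence, for $x\in B$, the functions $1_{A_k(x)}-1_{A_k(x_0)}$ have second moments at most $2\eta$ under $\mu^t$.

Apply Lemma 1(ii) to these functions, and Chebyshev's inequality to the sets $A_k(x_0)$. With $P^{t_n}$-probability tending to one, all $k$ and all $x\in\mathcal B_n$ satisfy

$$u_{k,n}(x)-\mu^{t_n}(A_k(x))\le2\sqrt{\eta L_n/n}+\frac{L_n+2p}n+\sqrt{\eta L_n/n}<ct_n.$$

On this event (6) shows that $\mathcal B_n\cap\Gamma_n=\emptyset$. By Lemma 1(i), then also $B\cap\Gamma_n=\emptyset$. Now (7) gives

$$\limsup_{n\to\infty}\frac{\ln(1/\pi_n(\varepsilon))}{\ln n}\le\frac{4(p+1)\,\eta(\varepsilon)}{c^2},$$

and $c$ does not depend on $\varepsilon$.

(iii) Here $a=u(x_0)=\alpha$. Fix $l$. For small $\varepsilon$, (1) and (2) give $\rho(x,x_0)\le2^{-l-1}$ on $M$, so Lemma 3 applies with $T=\{x_0\}$. Together with the central limit theorem for $u_n(x_0)$, it yields

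$$\liminf_{n\to\infty}\pi_n(\varepsilon)\ge\Phi\big(-w_l/\sqrt{\alpha(1-\alpha)}\big)-e^{-l},$$

where $\Phi$ is the standard normal distribution function. The right side tends to $1/2$ as $l\to\infty$. On the other hand, $\pi_n(\varepsilon)\le P(u_n(x_0)<\alpha)\to1/2$. □

Lemma 3 also gives the announced limit theorem.

**Theorem 2.** *Let $q=1$ and let* (VK) *be satisfied. Let $B$, $a$, $M$ be as above, and let $T$ be a countable $\rho$-dense subset of $M$. Let $\mathbb G$ be a centred Gaussian process on $T$ with covariance $\mu(A(x)\cap A(x'))-a^2$. Then $\sup_T\mathbb G$ is almost surely finite, and*

$$\sqrt n\,\big(\max_Bu_n-\max_Bu\big)\to\sup_T\mathbb G\quad\text{in distribution.}$$

**Proof.** By Lemma 2, $M$ is totally bounded for $\rho$. Choose finite sets $T^l\uparrow T$ such that $T^l$ satisfies the assumption of Lemma 3 for $l$.

For each $l$, the variables $R_{n,l}=\sqrt n(\max_{T^l}u_n-a)$ converge in distribution to $R_l=\max_{T^l}\mathbb G$, jointly for finitely many $l$. Lemma 3 gives $P(R_{l'}>R_l+w_l)\le e^{-l}$ for $l'>l$. Hence $\sup_T\mathbb G=\lim R_l$ is almost surely finite.

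Again by Lemma 3, $\sqrt n(\max_Bu_n-a)$ lies in $[R_{n,l},R_{n,l}+w_l]$ with probability at least $1-e^{-l}-o(1)$. Let first $n$ and then $l$ tend to infinity. □

## 4. Stability of the efficiency set and the solution set

Let $f:Q\to\mathbb R^m$ be continuous. Let its estimates $f_n$ be continuous in $x$ and measurable in the random argument. Denote by $E$ and $E_n$ the sets of minimal points of $f(\Gamma)$ and $f_n(\Gamma_n)$ in the componentwise order. The solution sets $X^E$ and $X^E_n$ are their preimages in $\Gamma$ and $\Gamma_n$. Their measurability is dealt with in [16, Lemma 1].

**Theorem 3.** *Let $(\zeta_n)$ be subexponential. In addition to* (VU), (Vα) *and* (VK), *assume:*

(A1) $P(\sup_Q|f_n-f|>\varepsilon)=o(\zeta_n)$ *for every $\varepsilon>0$;*

(A2) *$f$ is one-to-one on $X^E$;*

(A3) *$q=1$, or $(\zeta_n)$ is not subpolynomial.*

*Then the following statements are equivalent:*

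(a) $X^E\subset\operatorname{cl}\Gamma^0$;

(b) *$(X_n^E)$ is lower semiconvergent to $X^E$ with rate $(\zeta_n)$;*

(c) *$(E_n)$ is lower semiconvergent to $E$ with rate $(\zeta_n)$.*

Assumption (A2) holds, for instance, under condition (VE1) of [16]. Every rate $n^{-s}$, $s>0$, satisfies (A3).

**Proof.** Fix $x_0\in X^E$ and $\varepsilon>0$, and let $\mathbf 1=(1,\dots,1)$. There is a $\delta>0$ such that

$$x\in Q\cap U_\delta\Gamma,\quad f(x)\le f(x_0)+3\delta\mathbf 1\quad\Longrightarrow\quad|x-x_0|<\varepsilon.\tag{8}$$

Otherwise compactness would give an $x\in\Gamma$ with $x\ne x_0$ and $f(x)\le f(x_0)$. This contradicts efficiency and (A2).

Let $H_n$ be the event that $\Gamma_n\subset U_\delta\Gamma$ and $\sup_Q|f_n-f|\le\delta$. By Proposition 1 and (A1), its complement has probability $o(\zeta_n)$.

(a)⇒(b). Choose $x_1\in\Gamma^0$ with $f(x_1)\le f(x_0)+\delta\mathbf 1$. Outside an exponentially unlikely event, $x_1\in\Gamma_n$. As $\Gamma_n$ is compact, some $x\in X_n^E$ then satisfies $f_n(x)\le f_n(x_1)$. On $H_n$, (8) gives $|x-x_0|<\varepsilon$. Apply this to the points of a finite $\varepsilon$-net of $X^E$.

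(b)⇒(c). This follows from (A1) and the uniform continuity of $f$.

(c)⇒(a). If $H_n$ occurs and $f(x_0)\in U_\delta E_n$, then (8) shows that $\Gamma_n$ meets $B_\varepsilon(x_0)$. Hence $P(\Gamma_n\cap B_\varepsilon(x_0)=\emptyset)=o(\zeta_n)$ for every $\varepsilon>0$. By (A3) and Theorem 1(ii), (iii), this is impossible for $x_0\notin\operatorname{cl}\Gamma^0$. □

## 5. Chance constraints without strictly feasible points

We now show that every rate not excluded by Theorem 1 occurs.

**Theorem 4.** (i) *Let $(\zeta_n)$ be subexponential and $\alpha\in(0,1)$. There is a single chance constraint on $[0,1]$ with level $\alpha$ and $u(x)=\alpha(1-x)$ for which $(\Gamma_n)$ converges to $\Gamma=\{0\}$ with rate $(\zeta_n)$.*

(ii) *Let $(\zeta_n)$ be subpolynomial and $\alpha_1,\alpha_2\in(0,1)$. There are two chance constraints in the plane with these levels which satisfy* (VU) *and* (VK), *and for which $(\Gamma_n)$ converges to $\Gamma=\{0\}$ with rate $(\zeta_n)$. The sets $C_1(Z)$ and $C_2(Z)$ are independent, and every realization is cut out of $Q$ by finitely many linear inequalities.*

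*In both cases $\Gamma^0=\emptyset$.*

As $\Gamma$ is a single point, $(E_n)$ and $(X_n^E)$ converge with the same rate under (A1). Thus neither (VK) nor (A3) can be omitted in Theorem 3.

Both examples place many slightly infeasible points near the origin, where the relative frequencies fluctuate partly independently. Let $\alpha\in(0,1)$, and let $v_j\in(0,1]$, $j\ge0$, tend to zero. Take independent random variables as follows: $V,U,U',U''$ are uniform on $(0,1)$, and $\xi_0,\xi_1',\xi_2',\dots$ are Bernoulli with mean $\alpha$. For $i\in I_j=\{2^j,\dots,2^{j+1}-1\}$ put

$$\xi_i=\begin{cases}\xi_i'&\text{if }V\le v_j,\\ \xi_0&\text{otherwise.}\end{cases}$$

Each $\xi_i$ has mean $\alpha$, and in every realization $\xi_i=\xi_0$ for all large $i$. The variable $Z$ collects all the randomness; it can be coded as one real random variable. Let $\bar\xi_{i,n}$ be the mean of $n$ independent copies of $\xi_i$.

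**Lemma 4.** *Let $j(n)\le n$ be nonnegative integers with $j(n)\to\infty$ and $\ln(1/\zeta_n)=o(j(n))$. Then $(v_j)$ can be chosen so that*

$$P\big(\max_{i\in I_{j(n)}}\bar\xi_{i,n}<\alpha\big)=o(\zeta_n).$$

**Proof.** Put $\kappa=\alpha(1-\alpha)/4\le1/16$. Fix $1\le j\le n$, and write $v=v_j$ and $\lambda=j\ln2$. We claim that

$$P\big(\max_{i\in I_j}\bar\xi_{i,n}<\alpha\big)\le3\exp(-\kappa^2v^2\lambda).\tag{9}$$

We may assume $\kappa^2v^2\lambda\ge1$. Then $y=\kappa v\sqrt{n\lambda}$ satisfies $\sqrt n\le y\le\kappa vn$.

Let $N$ count the observations with $V\le v$, and let $S$ be the sum of $\xi_0$ over the other observations. By Hoeffding's inequality,

$$P(N<nv/2)\le e^{-nv^2/2},\qquad P\big(S<\alpha(n-N)-y\big)\le e^{-2\kappa^2v^2\lambda}.$$

Condition on all copies of $V$ and $\xi_0$, and suppose that neither event occurs. The $e^\lambda$ variables $n\bar\xi_{i,n}-S$, $i\in I_j$, are then independent and binomial with parameters $(N,\alpha)$. It suffices that one of them reaches $\alpha N+y$.

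With success probability $\alpha+2y/N\le\alpha+4\kappa<1$ in place of $\alpha$, a given variable would do so with probability at least $3/4$, by Chebyshev's inequality. By (3), the true probability is at least

$$\tfrac12\exp\big(-y^2/(\kappa N)\big)\ge\tfrac12e^{-2\kappa v\lambda}\ge\tfrac12e^{-\lambda/8}.$$

So all of them fail with probability at most $\exp(-\frac12e^{7\lambda/8})\le e^{-7\lambda/16}$. Each of the three bounds is at most $\exp(-\kappa^2v^2\lambda)$, which proves (9).

Finally put

$$\beta_j=(j+1)^{-1/2}+\sup\Big\{\frac{\ln(1/\zeta_n)}{j(n)}:\ j(n)\ge\max(j,1)\Big\},\qquad v_j=\min\{1,2\sqrt{\beta_j}/\kappa\}.$$

Then $v_j\to0$. For large $n$ and $j=j(n)$, the right side of (9) is at most $3e^{-\beta_jj}\le3\zeta_ne^{-j/\sqrt{j+1}}$. □

In both examples $s_i=4^{-i}$. Upper semiconvergence follows from Proposition 1, so only lower semiconvergence has to be checked.

### 5.1. One nonconvex constraint

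**Proof of Theorem 4(i).** Use Lemma 4 with $j(n)=n$. Let $t_0=1$ and $t_i=s_{i+1}+U(s_i-s_{i+1})$ for $i\ge1$. Define

$$C=[0,U']\cap\operatorname{cl}\bigcup\{[t_i,t_{i-1}]:\ i\ge1,\ \xi_i=1\},$$

and let $\gamma$ be the indicator function of the complement of $C$.

The origin belongs to $C$ exactly if $\xi_0=1$. Any other point lies almost surely in exactly one interval $[t_i,t_{i-1}]$, whose index depends only on $U$. Hence $u(x)=\alpha(1-x)$, so $\Gamma=\{0\}$ and $\Gamma^0=\emptyset$.

We have $s_i\in C$ if and only if $\xi_i=1$ and $s_i\le U'$. With probability at least $1-n4^{-2^n}$, all $n$ copies of $U'$ exceed every $s_i$, $i\in I_n$. By Lemma 4, $\Gamma_n$ therefore contains one of these points with probability $1-o(\zeta_n)$. They tend to $0$ uniformly as $n\to\infty$. □

### 5.2. Two convex constraints

**Proof of Theorem 4(ii).** Use Lemma 4 with $\alpha=\alpha_1$ and $j(n)=\lfloor\frac18\log_2n\rfloor$. Write $x=(s,r)$, and for $i\ge1$ put

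$$Q=\{(s,r):s^2\le r\le s\},\qquad a_i=(s_i,s_i^2),\qquad\ell_i(x)=16\,(r-2s_is+s_i^2)/s_i^2 .$$

The function $\ell_i$ is affine, vanishes at $a_i$, and satisfies $\ell_i\ge16(s/s_i-1)^2$ on $Q$. Thus $|s-s_i|\le s_i/4$ on the cap $K_i=\{x\in Q:\ell_i(x)\le1\}$. The strips $|s-s_i|<s_i/2$ are pairwise disjoint, and $\ell_i\ge4$ on $Q$ outside the $i$th strip.

*The first constraint.* Let $J$ be the last index with $\xi_J\ne\xi_0$, and $J=0$ if there is none. Let $C_1$ consist of the points of $Q$ with

$$\begin{aligned}&s\le U',\\&\ell_i(x)\ge1+U&&\text{for all }1\le i\le J\text{ with }\xi_i=0,\\&s\ge(3+U)s_J/8&&\text{if }\xi_0=0.\end{aligned}$$

At a fixed point $x$, almost surely none of these finitely many inequalities holds with equality. Hence $u_1$ is continuous. The origin belongs to $C_1$ exactly if $\xi_0=1$. We claim that, for $x\in K_i$,

$$x\in C_1\iff\xi_i=1\text{ and }s\le U'.\tag{10}$$

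Suppose $\xi_i=1$. The inequalities in the second line concern other strips and are satisfied. If the third line is present, then $i\le J$, so $s\ge3s_J/4$ and it is satisfied too.

Suppose $\xi_i=0$. If $i\le J$, the second line is violated. If $i>J$, then $\xi_0=0$ and $s\le5s_J/16$, so the third line is violated. This proves (10).

Consequently $u_1(0)=\alpha_1$, and $u_1(x)=\alpha_1(1-s)<\alpha_1$ on every cap.

*The second constraint.* Let $Y$ be a further independent variable with

$$P(Y=0)=\alpha_2,\qquad P(Y=i)=m_i=\frac{1-\alpha_2}{i(i+1)}\quad(i\ge1).$$

Let $C_2=\{x\in Q:s\le U''\}$ if $Y=0$, and $C_2=\{x\in Q:\ell_i(x)\le U''\}$ if $Y=i\ge1$. Then

$$u_2(x)=\alpha_2(1-s)+\sum_{i\ge1}m_i\,(1-\ell_i(x))^+ .$$

This function is continuous. It equals $\alpha_2$ at the origin and is less than $\alpha_2$ at every other point outside the caps. Therefore $\Gamma=\{0\}$ and $\Gamma^0=\emptyset$. Each $\gamma_k$ can be taken as a maximum of finitely many affine functions of $x$.

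*Convergence.* For large $n$ and $i\in I_{j(n)}$,

$$u_2(a_i)-\alpha_2=m_i-\alpha_24^{-i}\ge(1-\alpha_2)\,n^{-1/4}/8 .$$

By Hoeffding's inequality, all these $a_i$ satisfy the second empirical constraint, except with probability at most $n^{1/8}\exp(-(1-\alpha_2)^2\sqrt n/32)$. All $n$ copies of $U'$ exceed all the corresponding $s_i$, except with probability at most $n2^{-n^{1/8}}$. Both bounds are $o(\zeta_n)$.

By (10) and Lemma 4, with probability $1-o(\zeta_n)$ one of these $a_i$ also satisfies the first empirical constraint. These points tend to the origin uniformly. □

### 5.3. The condition on the levels

The strict inequality in (Vα) cannot be relaxed. Let $Z$ be uniform on $Q=[0,1]$, and impose

$$P(Z\le x)\ge\alpha,\qquad P(Z\ge x)\ge1-\alpha .$$

The admitted risks add up to one, (VU) and (VK) hold, $\Gamma=\{\alpha\}$ and $\Gamma^0=\emptyset$. Nevertheless, $\Gamma_n$ always contains the order statistic of rank $\lceil n\alpha\rceil$. By Proposition 1 it converges exponentially fast.
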